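# THE PRICE OF CHOOSING A SELECTOR: A CHOICE–EVALUATION EQUIVALENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bank of labeled base responses can be used to choose the best rule in a family of test-time selectors, or to evaluate all of them. The first task asks for a single decision and appears far easier. We prove that the two have the same minimax error up to a factor $O(\log L)$, where $L$ is the number of labels. This holds for every known base law, finite family of selectors, label budget, and symmetric convex class of correctness functions, including the unrestricted class. The factor does not depend on the number of selectors, their density ratios, or any dimension. A convex program determines the common cost and supplies weights attaining it. For arbitrary convex classes, we show that Fano's method is tight up to logarithms for both tasks. Two constructions delimit these results. Every weighting estimator can be suboptimal by a factor of order $\log L/\log\log L$, and choice and evaluation are not equivalent up to a universal constant.

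## 1 INTRODUCTION

Returning one of several model responses changes the output distribution, and labels collected from the base generator may cover the new distribution poorly. Anonymous (2027) determines the resulting evaluation error for one selector fixed in advance, through an $L^1$–$L^2$ *audit profile* of its density ratio. That work leaves open what happens when the labels are also used to choose the selector.

Such choices are a main reason to collect a reusable bank. A developer may compare verifiers, score aggregations, candidate budgets, and the parameters of a trained reranker. Individual audit profiles do not determine the cost of this comparison. Their maximum ignores multiplicity, while a union bound ignores overlap between selectors and can lose a power of $L$. It is also unclear whether evaluation is the right intermediate goal. A direct method might find a good selector while learning little about the others.

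We ask: *for a given family of selectors, how well can $L$ reusable labels identify the best one, and is this easier than evaluating them all?*

A *family profile* answers both questions (Theorem 3.2). Each selector receives its own weight function, and the profile adds the largest bias to the family's correlation with random labels. It bounds the error of simultaneous evaluation. Conversely, no method for choosing a selector can improve on it by more than $O(\log L)$. A selector here is any policy with a known density ratio, so the theorem also determines the minimax regret of offline contextual bandits with a known covariate and logging law. It equally covers agnostic classification under any fixed marginal.

The proof repeatedly feeds a learner an overfit to pure noise. A large profile yields a random correctness function, correlated with random labels, on which some selector has high value. We run the learner on this function and replace the function by its conditional mean given the learner's answer. Low regret preserves the value, while the information retained about the original noise shrinks geometrically. After $O(\log L)$ rounds almost no signal remains. The initial value was therefore at most $O(\log L)$ times the regret.

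Halving information also handles convex classes without symmetry, such as correctness that increases with verifier rank. There, local entropy determines evaluation error (Theorem 4.2), and a one-label rate–distortion problem determines regret (Theorem 4.4).

## 2 RELATED WORK

For one linear functional over a convex model, a two-point modulus determines minimax risk (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009). Finite-sample off-policy results of this kind appear in Ma et al. (2022) and Anonymous (2027), and Schweisthal et al. (2026) study efficient evaluation of best-of-$N$. Applying such results to many functionals costs a factor growing with their number. Polyhedral estimators are known to be near-optimal under structural assumptions on the model and the norm (Juditsky & Nemirovski, 2020). Entropy characterizations concern losses comparable to the testing metric (Birgé, 1983; Yang & Barron, 1999; Neykov, 2023). Our loss need not be comparable to it.

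Policy-learning rates are usually worst-case over designs with a given overlap and classes with a given dimension (Kitagawa & Tetenov, 2018; Athey & Wager, 2021). Kallus (2018) learns policies with balancing weights. Liu et al. (2023) reduce evaluation of one policy to policy selection in a modified environment. Our equivalence keeps the environment and the family fixed.

Under a fixed marginal, covering numbers characterize learnability (Benedek & Itai, 1991) and outcome indistinguishability (Hu et al., 2022), with polynomial gaps in the accuracy parameter. For convex decision problems, Chen et al. (2024) bound sample complexity between, roughly, the maximum and the product of a decision–estimation complexity and a log fractional covering number. For passively collected labels, our results leave only logarithmic gaps. Learnability need not imply uniform convergence of empirical averages (Shalev-Shwartz et al., 2010), and our estimators are free to modify the weights.

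The proofs use mutual-information bounds on overfitting (Russo & Zou, 2016; Xu & Raginsky, 2017), which Asadi et al. (2018) apply across scales. They also use the chain-rule argument behind pinning lemmas (Montanari, 2008; Raghavendra & Tan, 2012). The form of the profile resembles the decomposition of Bernoulli processes by Bednorz & Latała (2014), whose theorem we do not need.

## 3 CHOICE AND EVALUATION FROM REUSABLE LABELS

Let $\mu$ be the known base law of a prompt–response pair $Z$. Write correctness as a sign $S\in\{-1,1\}$, with $\theta(z)=\mathbb E[S\mid Z=z]$. The unknown $\theta$ belongs to a nonempty convex class $\Theta$ of measurable functions with values in $[-1,1]$. The class is *symmetric* if $\Theta=-\Theta$, and *unrestricted* if it contains all such functions. Linear, kernel, and Lipschitz balls are symmetric. The bank consists of $L$ independent draws from $P_\theta$, the law of $(Z,S)$.

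A selector with density $w$ relative to $\mu$ has accuracy $(1+\langle w,\theta\rangle)/2$, where $\langle w,\theta\rangle=\int w\theta\,d\mu$. We measure errors on the scale of $\langle w,\theta\rangle$. The family $W$ may be any finite nonempty subset of $L^1(\mu)$. Put

$$V(\theta)=\max_{w\in W}\langle w,\theta\rangle,\qquad \|\theta\|_W=\max_{w,w'\in W}\langle w-w',\theta\rangle .$$

The *choice regret* and the *evaluation error* are

$$\mathrm{Reg}_L=\inf_{\widehat w}\sup_{\theta\in\Theta}\mathbb E_\theta\big[V(\theta)-\langle\widehat w,\theta\rangle\big],$$

$$\mathrm{Ev}_L=\inf_{\widehat a}\sup_{\theta\in\Theta}\mathbb E_\theta\max_{w,w'\in W}\big|\widehat a_w-\widehat a_{w'}-\langle w-w',\theta\rangle\big|.$$

Here $\widehat w\in W$ and $\widehat a\in\mathbb R^W$ are arbitrary, possibly randomized, functions of the bank. Evaluation concerns all pairwise differences at once. Adjoining the zero function to $W$ includes the accuracies themselves. Throughout, $c$ and $C$ denote positive universal constants.

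**Definition 3.1 (Family profile).** Let $\varepsilon_i$ be independent uniform signs, independent of $Z_i\sim\mu$, and let $\|f\|_\Theta=\sup_{\theta\in\Theta}|\langle f,\theta\rangle|$. Define

$$\Psi_L=\inf_{(g_w)\in L^2(\mu)^W}\left\{\max_{w\in W}\|w-g_w\|_\Theta+\mathbb E\max_{w\in W}\frac1L\sum_{i=1}^L\varepsilon_i g_w(Z_i)\right\}.\tag{1}$$

This convex program involves no labels. For the unrestricted class, its first term is an $L^1$ distance. Clipping is one way to choose $g_w$. The program can also give similar selectors common weights, so that their noise cancels in comparisons.

**Theorem 3.2 (Choice–evaluation equivalence).** *Let $\Theta$ be convex and symmetric. For every $\mu$, $W$, and integers $n\ge L\ge1$,*

$$\mathrm{Reg}_L\le\mathrm{Ev}_L\le4\Psi_L,\qquad \Psi_n\le\left(32+4\left\lceil\frac{\log L}{\log(2n/L)}\right\rceil\right)\mathrm{Reg}_L.\tag{2}$$

*For any weights, the estimator*

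$$\widehat a_w=\frac1L\sum_{i=1}^Lg_w(Z_i)S_i\tag{3}$$

*has evaluation error at most four times the objective in (1).*

Taking $n=L$ gives

$$\frac{\Psi_L}{32+4\lceil\log_2L\rceil}\le\mathrm{Reg}_L\le\mathrm{Ev}_L\le4\Psi_L .$$

With $n\ge L^{1+\gamma}$ labels for evaluation, the factor in (2) is at most $36+4/\gamma$. The proof is in Appendix B. For a family of $\{-1,1\}$-valued classifiers, $\mathrm{Reg}_L/2$ is the minimax excess classification error under the marginal $\mu$.

**Corollary 3.3 (One correctness model serves every choice).** *For convex symmetric $\Theta$, there is an estimator $\widehat\theta\in\Theta$ with*

$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\widehat\theta-\theta\|_W\le C\log(2L)\,\mathrm{Reg}_L .$$

*For every subfamily of $W$ and every cost function $\kappa$, maximizing $\langle w,\widehat\theta\rangle-\kappa(w)$ over that subfamily loses at most $\|\widehat\theta-\theta\|_W$ in the true objective.*

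The subfamily and the costs may be chosen after inspecting the labels. Thus a suitably fitted correctness model matches the minimax guarantee of any direct method up to one logarithm, for all compute budgets simultaneously.

## 4 GENERAL CONVEX CORRECTNESS CLASSES

Without symmetry, one selector may be known to dominate the others by an unknown margin. Choice is then free while evaluation is not, so the two tasks need separate characterizations.

Let $d^2(\theta,\theta')=\int(\sqrt{dP_\theta}-\sqrt{dP_{\theta'}})^2$ be the squared Hellinger distance for one label.

**Definition 4.1 (Entropy profile).** For real $L>0$, let $\mathcal E_L$ be the infimum of all $\epsilon$ with the following property. For every $\theta_0\in\Theta$ and integer $k\ge0$, the set

$$B_k(\theta_0)=\{\theta\in\Theta:\ d^2(\theta,\theta_0)\le(k+1)/L\}$$

can be partitioned into at most $2^k$ sets of $\|\cdot\|_W$-diameter at most $\epsilon$.

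The case $k=0$ is, up to constants, the two-point modulus that governs a single selector. Larger $k$ accounts for the multiplicity of the family.

**Theorem 4.2 (Evaluation law).** *For every convex $\Theta$, every $\mu$ and $W$, and every $L\ge1$,*

$$\frac{c\,\mathcal E_L}{\log(2L)}\le\mathrm{Ev}_L\le C\log^2(2L)\,\mathcal E_L.\tag{4}$$

*More precisely, $\mathrm{Ev}_{24jL}\le(2j+4)\mathcal E_L$ for $j=\lceil\log_2L\rceil+2$.*

For choice, we compare the information needed to name a good selector with the information in one label.

**Definition 4.3 (Information profile).** For a finitely supported random $\theta\in\Theta$, let $i(\theta)=I(\theta;(Z,S))$. Define

$$\Phi_L=\sup_{\mathrm{law}(\theta)}\ \min_{U:\ I(\theta;U)\le L\,i(\theta)}\mathbb E\big[V(\theta)-\langle U,\theta\rangle\big],$$

where $U$ takes values in $W$ and is generated from $\theta$ by an arbitrary channel.

This is the rate–distortion form of Fano's lower bound (cf. Chen et al., 2016). It involves no $L$-sample experiment.

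**Theorem 4.4 (Choice law).** *Let $\Theta$ be convex and $\Delta=\sup_{\theta\in\Theta}\|\theta\|_W$. For all integers $L,j\ge1$,*

$$\Phi_L\le\mathrm{Reg}_L,\qquad \mathrm{Reg}_{2jL}\le(j+1)\Phi_L+\Delta\sqrt{2^{-j}L}.\tag{5}$$

For families of densities, $\Delta\le2$. If $\Phi_L\le\epsilon\le1$, then $O(L\log(2L/\epsilon))$ labels give regret $O(\epsilon\log(2L/\epsilon))$. Up to these logarithms, every valid lower bound on regret over a convex class can be proved by Fano's method. Appendices C and D prove the two theorems.

## 5 SEPARATIONS

The logarithm relating $\Psi_L$ to minimax error is necessary up to a factor $\log\log L$, even with nearly uniform coverage.

**Proposition 5.1 (Weighting can lose a logarithm).** *For every sufficiently large $L$, there are a base law and a family of densities with values in $[1/2,3/2]$ such that, for the unrestricted class,*

$$\Psi_L\ge c\,\frac{\log L}{\log\log L}\,\mathrm{Ev}_L .$$

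*Every estimator of the form (3) has worst-case evaluation error at least $\Psi_L/2$.*

The better estimator first detects where correctness has appreciable signal. It then pays for multiplicity only along the detected directions.

**Proposition 5.2 (No constant-factor equivalence).** *For every integer $M\ge2$, there are a base law, a family of densities, and a budget $L$ such that, for the unrestricted class, $\mathrm{Reg}_L\le10/M$ and $\mathrm{Ev}_L\ge1$.*

Here a concentrated selector can match a less concentrated one by using responses that happened to receive many labels. The regrets at successive concentration levels telescope. Appendix E gives both constructions.

## 6 DISCUSSION

For symmetric convex classes, a bank that suffices to choose a selector also suffices, up to one logarithm, to evaluate the whole family. For all convex classes, local information determines both costs up to logarithms.

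The results assume a known base law and passively collected labels. They concern worst-case risk over the given class and make no claim of efficient computation for large families. We have not determined the largest possible ratio $\mathrm{Ev}_L/\mathrm{Reg}_L$ for symmetric classes: it is unbounded and at most $O(\log L)$. Nor do we claim that the logarithmic factors in Section 4 are optimal.

## A PRELIMINARIES

Information is measured in nats. The map $\theta\mapsto P_\theta$ is affine. Squared Hellinger distance is jointly convex, at most $2$, and at most the KL divergence. A power-series expansion gives

$$\mathrm{KL}(P_\theta\|P_0)=\int\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)}\,d\mu\le(\log2)\|\theta\|_2^2.\tag{6}$$

We use the minimax theorem of Fan (1953). If $X$ is compact and convex, $Y$ is convex, and $f$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_X\sup_Yf=\sup_Y\min_Xf$.

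Randomized choice rules form a weakly compact convex subset of $L^2(P_0^{L})^W$. So do estimators clipped to the possible range of $\langle w,\theta\rangle$. Their risks are convex and weakly lower semicontinuous. Hence, to bound $\mathrm{Reg}_L$ or $\mathrm{Ev}_L$ from above, it suffices to bound the Bayes risk of such procedures for every finitely supported prior.

## B PROOF OF THE CHOICE–EVALUATION EQUIVALENCE

Replacing $\Theta$ by its $L^2$ closure changes none of the quantities in (2), by bounded convergence. We therefore assume that $\Theta$ is weakly compact.

### B.1 The upper bounds

The regret of a maximizer of $\widehat a_w$ is at most the largest pairwise error, so $\mathrm{Reg}_L\le\mathrm{Ev}_L$. For (3), write

$$\widehat a_w-\langle w,\theta\rangle=\langle g_w-w,\theta\rangle+\xi_w,$$

where $\xi$ is a centered empirical process. The largest pairwise error is at most

$$2\max_w\|w-g_w\|_\Theta+\max_w\xi_w+\max_w(-\xi_w).$$

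The products $\varepsilon_iS_i$ are uniform signs independent of the $Z_i$. By symmetrization, each of the last two terms has expectation at most twice the second term in (1). This proves the claim about (3), and $\mathrm{Ev}_L\le4\Psi_L$.

### B.2 Witnesses obtained from noise

Let $\mathcal N=(Z_i,\varepsilon_i)_{i\le n}$ be a bank with random labels. For a finite-valued $U$ jointly distributed with $\mathcal N$, and each value $u$ of positive probability, define the bounded function $h_u$ by

$$\langle\varphi,h_u\rangle=\mathbb E\Big[\frac1n\sum_{i=1}^n\varepsilon_i\varphi(Z_i)\,\Big|\,U=u\Big]\qquad\text{for all }\varphi\in L^1(\mu).$$

Then $\mathbb Eh_U=0$. Call $U$ *admissible* if every $h_u$ belongs to $\Theta$. If $U'$ is generated from $U$ using independent randomness, then

$$h_{U'}=\mathbb E[h_U\mid U'].\tag{7}$$

By convexity, $U'$ is then admissible whenever $U$ is.

**Lemma B.1 (Duality).** *Every admissible $W$-valued $U$ satisfies $\mathbb E\langle U,h_U\rangle\le\Psi_n$. Some such $U$ satisfies $\mathbb E\langle U,h_U\rangle\ge\Psi_n/2$.*

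*Proof.* For any weights,

$$\mathbb E\langle U,h_U\rangle=\mathbb E\langle U-g_U,h_U\rangle+\mathbb E\frac1n\sum_i\varepsilon_ig_U(Z_i).$$

This is at most the objective in (1), proving the first claim.

For the second, define two subsets of $L^2(\mu)^W$. The set $\mathcal A$ consists of the vectors $(p_w\theta_w)_w$, where $p$ is a probability vector and each $\theta_w\in\Theta$. The set $\mathcal B$ consists of the vectors $(\mathbb P(U=w)h_w)_w$ over all $W$-valued $U$, admissible or not. Both are convex, uniformly bounded, and weakly compact. For $\mathcal B$, this holds because it is a continuous linear image of the set of randomized choice rules. The objective in (1) equals

$$\max_{\alpha\in\mathcal A,\ \beta\in\mathcal B}\ \sum_w\big[\langle w,\alpha_w\rangle+\langle g_w,\beta_w-\alpha_w\rangle\big].$$

Pairing with $w\in L^1$ is weakly continuous on uniformly bounded sets, so the minimax theorem applies. The infimum over $g$ is $-\infty$ unless $\alpha=\beta$. Therefore

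$$\Psi_n=\max_{\alpha\in\mathcal A\cap\mathcal B}\sum_w\langle w,\alpha_w\rangle .$$

Write a maximizer as $\alpha_w=p_w\theta_w$. Let $\widetilde U$ represent it in $\mathcal B$, with law $\widetilde p$. Let $U$ equal $\widetilde U$ with probability $1/2$, and an independent draw from $p$ otherwise. For this $U$,

$$h_w=\frac{p_w}{p_w+\widetilde p_w}\,\theta_w\in\Theta,$$

because $0\in\Theta$. Moreover, $\mathbb E\langle U,h_U\rangle=\frac12\sum_w\langle w,\alpha_w\rangle$. □

**Lemma B.2 (Information bounds signal).** *Every admissible $U$ satisfies $0.45\,n\,\mathbb E\|h_U\|_2^2\le I(U;\mathcal N)$.*

*Proof.* Fix $u$ and put $f_u=\sum_i\varepsilon_ih_u(Z_i)$. By definition, $\mathbb E[f_u\mid U=u]=n\|h_u\|_2^2$. Since $\cosh x\le1+0.55x^2$ for $|x|\le1$, the unconditional law of $\mathcal N$ gives $\log\mathbb Ee^{f_u}\le0.55\,n\|h_u\|_2^2$. The Donsker–Varadhan inequality yields

$$0.45\,n\|h_u\|_2^2\le\mathrm{KL}\big(\mathrm{law}(\mathcal N\mid U=u)\,\big\|\,\mathrm{law}(\mathcal N)\big).$$

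Average over $u$. □

**Lemma B.3 (Weak signals have small contrasts).** *Every $\theta\in\Theta$ satisfies $\|\theta\|_W\le4\,\mathrm{Reg}_L\,(1+3\sqrt L\,\|\theta\|_2)$.*

*Proof.* First suppose $L\|\theta\|_2^2\le1/9$. By (6) and Pinsker's inequality, each of $P_{\theta}^L$ and $P_{-\theta}^L$ is within total variation $1/4$ of $P_0^L$. They therefore share mass at least $1/2$. The regrets of any fixed $w$ at $\theta$ and $-\theta$ sum to $V(\theta)+V(-\theta)=\|\theta\|_W$. Hence $2\,\mathrm{Reg}_L\ge\|\theta\|_W/2$. In general, apply this bound to $\theta/\max\{1,3\sqrt L\|\theta\|_2\}\in\Theta$. □

### B.3 Iterating the learner

Fix $r>\mathrm{Reg}_L$ and an $L$-label choice rule with worst-case regret at most $r$. Let $U_0$ be given by the second part of Lemma B.1. Given $U_k$, draw $L$ fresh labeled responses with correctness function $h_{U_k}/2$, and let $U_{k+1}$ be the rule's output. By (7), every $U_k$ is admissible, so the construction is well defined.

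*Each round nearly preserves value.* By (7) and the regret guarantee at $h_{U_k}/2$,

$$\mathbb EV(h_{U_{k+1}})\ge\mathbb E\langle U_{k+1},h_{U_{k+1}}\rangle=\mathbb E\langle U_{k+1},h_{U_k}\rangle\ge\mathbb EV(h_{U_k})-2r.\tag{8}$$

*Each round shrinks the signal.* Data processing and (6) give

$$I(U_{k+1};\mathcal N)\le I(U_{k+1};U_k)\le L\,\mathbb E\,\mathrm{KL}(P_{h_{U_k}/2}\|P_0)\le\frac{L\log2}{4}\,\mathbb E\|h_{U_k}\|_2^2 .$$

Since $(\log2)/1.8<1/2$, Lemma B.2 implies

$$\mathbb E\|h_{U_{k+1}}\|_2^2\le\frac L{2n}\,\mathbb E\|h_{U_k}\|_2^2.$$

Initially $\mathbb E\|h_{U_0}\|_2^2\le1$. After $k=\lceil\log L/\log(2n/L)\rceil$ rounds, $\mathbb E\|h_{U_k}\|_2^2\le1/L$. Fix any $w_0\in W$. Using $\mathbb Eh_{U_k}=0$, Lemma B.3, and Jensen's inequality,

$$\mathbb EV(h_{U_k})=\mathbb E\big[V(h_{U_k})-\langle w_0,h_{U_k}\rangle\big]\le\mathbb E\|h_{U_k}\|_W\le16r.$$

Summing (8) gives $\Psi_n/2\le\mathbb EV(h_{U_0})\le(2k+16)r$. Letting $r\downarrow\mathrm{Reg}_L$ proves Theorem 3.2. □

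For Corollary 3.3, the case $\mathrm{Reg}_L=0$ is trivial by Lemma B.3. Otherwise, take a finite $\mathrm{Reg}_L$-net of the original class in $\|\cdot\|_W$, which exists because $W$ is finite. Compute (3) with weights whose objective is at most $\Psi_L+\mathrm{Reg}_L$. Let $\widehat\theta$ be the net point whose pairwise differences are uniformly closest to the estimated ones. By the triangle inequality, $\|\widehat\theta-\theta\|_W$ is at most twice the largest pairwise error plus $\mathrm{Reg}_L$. Now apply (2). The statement about costs follows from the definition of $\|\cdot\|_W$. □

## C PROOF OF THE EVALUATION LAW

Shrinking toward $\theta_0$ by a factor $\lambda\in(0,1]$ multiplies $\|\cdot\|_W$-distances by $\lambda$. By convexity, it multiplies $d^2(\cdot,\theta_0)$ by at most $\lambda$. Consequently,

$$\mathcal E_L\le(n/L)\,\mathcal E_n\qquad(0<L\le n).\tag{9}$$

### C.1 The upper bound

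Fix $\epsilon>\mathcal E_L$ and a finitely supported prior. Let $O_1,\dots,O_n$ be the labeled draws, with $n=24jL$. Draw $\theta'$ from the posterior, independently of $\theta$ given the data. Then $(\theta',O_{\le n})$ has the same law as $(\theta,O_{\le n})$, and the Bayes risk is at most $\mathbb E\|\theta-\theta'\|_W$.

For a finite-valued $U$ and a time $s\le n$, define three elements of $\Theta$:

$$a=\mathbb E[\theta\mid U,O_{\le s}],\qquad b=\mathbb E[\theta'\mid U,O_{\le s}],\qquad m=\mathbb E[\theta\mid O_{\le s}].$$

Put

$$F(U,s)=\mathbb E\|a-b\|_W,\qquad D(U,s)=L\,\mathbb E\big[d^2(a,m)+d^2(b,m)\big].$$

By Jensen's inequality, $F(U,s)$ is nondecreasing in $s$. We alternate two operations.

*Compression.* Given $O_{\le s}$, let $k_a=\lfloor Ld^2(a,m)\rfloor$, so that $a\in B_{k_a}(m)$. Record $k_a$ and the cell containing $a$ in the partition from Definition 4.1. Do the same for $b$, and call the combined record $U'$. This can be done measurably, since there are finitely many possible labelings of the values of $U$ and validity is a Borel condition.

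The record $U'$ is a function of $(U,O_{\le s})$. Hence $\mathbb E[\theta\mid U',O_{\le s}]$ is an average of points in the cell of $a$, and lies within $\epsilon$ of $a$. The same holds for $b$. Assigning probability $2^{-2k-1}$ to each cell at level $k$ bounds the conditional entropy. We obtain

$$F(U',s)\ge F(U,s)-2\epsilon,\qquad J:=H(U'\mid O_{\le s})\le2(\log2)\big(1+D(U,s)\big).\tag{10}$$

*Localization.* For $s\le t<s+24L$, let $a_t,b_t,m_t$ correspond to $(U',t)$. Let $R_t$ be the law of $O_{t+1}$ given $(U',O_{\le t})$. The law of $O_{t+1}$ given $O_{\le t}$ is $P_{m_t}$, so the chain rule gives

$$\sum_t\mathbb E\,\mathrm{KL}(R_t\|P_{m_t})=\sum_tI(U';O_{t+1}\mid O_{\le t})\le J.$$

Given $(\theta,O_{\le t})$, the next draw has law $P_\theta$. Averaging over $\theta$ and using joint convexity of KL gives

$$\sum_t\mathbb E\,\mathrm{KL}(R_t\|P_{a_t})\le\sum_tI(U';O_{t+1}\mid\theta,O_{\le t})\le J.$$

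The same bound holds for $b_t$, with $\theta'$ in place of $\theta$. The Hellinger triangle inequality through $R_t$ now yields $\sum_tD(U',t)\le8LJ$. Some deterministic $t$ in the window therefore satisfies

$$D(U',t)\le J/3\le\tfrac12\big(1+D(U,s)\big).\tag{11}$$

Start from $U=(\theta,\theta')$ and $s=0$, where $F=\mathbb E\|\theta-\theta'\|_W$ and $D\le4L$. Perform both operations $j$ times, which uses at most $n$ draws. By (10) and (11), $F$ decreases by at most $2j\epsilon$, and at the end $D\le1+4L2^{-j}\le2$.

Shrinking $a$ into $B_0(m)$, which has diameter at most $\epsilon$, shows that $\|a-m\|_W\le\epsilon(1+Ld^2(a,m))$. The same holds for $b$. Thus the final $F$ is at most $4\epsilon$, and $\mathrm{Ev}_{24jL}\le(2j+4)\mathcal E_L$.

For a large budget $n$, apply this with $L$ of order $n/\log n$ and use (9). For bounded $n$, use $\mathrm{Ev}_n\le\operatorname{diam}\Theta\le\mathcal E_{1/2}\le2n\mathcal E_n$. This proves the upper bound in (4).

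### C.2 The lower bound

Let $0<\epsilon<\mathcal E_L$. Some $B_k(\theta_0)$ contains $2^k+1$ points with pairwise distances exceeding $\epsilon/2$. Otherwise, maximal packings would give the partitions of Definition 4.1. Shrink these points toward $\theta_0$ by $\lambda=1/(C_0\log(2L))$, where $C_0$ is a large constant.

If $k\le3$, two of the resulting points satisfy $Ld^2\le16\lambda$. Their sample laws are within total variation $4\sqrt\lambda\le1/2$. The two-point bound gives $\mathrm{Ev}_L\ge\lambda\epsilon/8$.

If $k\ge4$, put $\tau=\lambda/L$ and $R=(1-\tau)P_{\theta_0}+\tau P_0$. Every $P_\theta$ has density at most $2/\tau$ relative to $R$. We use the inequality $\mathrm{KL}(P\|R)\le(2+\log\|dP/dR\|_\infty)\,d^2(P,R)$ (Birgé & Massart, 1998). For each shrunken point it gives

$$L\,\mathrm{KL}(P_\theta\|R)\le\big(2+\log(2L/\lambda)\big)\lambda(k+3)\le\tfrac14k\log2,$$

provided $C_0$ is large enough. By Fano's inequality, every test among these points has average error probability at least $1/2$. Again $\mathrm{Ev}_L\ge\lambda\epsilon/8$. □

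## D PROOF OF THE CHOICE LAW

Conditionally independent labels satisfy $I(\theta;O_{\le L})\le L\,i(\theta)$. The output of any choice rule is therefore feasible in Definition 4.3, which proves $\Phi_L\le\mathrm{Reg}_L$.

For the upper bound, fix a finitely supported prior. We construct deterministic times $s_k\le2kL$ and $W$-valued variables $U_k$. Each $U_k$ is generated from $(\theta,O_{\le s_k})$ using independent randomness, and satisfies

$$\mathbb E\langle U_k,\theta\rangle\ge\mathbb EV(\theta)-(k+1)\Phi_L,\qquad I(U_k;\theta\mid O_{\le s_k})\le2^{-k}L.\tag{12}$$

For $k=0$, take $s_0=0$ and apply Definition 4.3, noting that $i(\theta)\le\log2$.

Suppose (12) holds for $k$. Given $(\theta,O_{\le s_k})$, later labels are independent of $U_k$. The chain rule and data processing give

$$\sum_{t=s_k}^{s_k+2L-1}I(U_k;O_{t+1}\mid O_{\le t})\le2^{-k}L.$$

Choose $s_{k+1}=t$ so that the corresponding term is at most $2^{-k-1}$, and put $a=\mathbb E[\theta\mid U_k,O_{\le t}]$.

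Conditionally on $O_{\le t}=o$, the variable $a$ is a finitely supported element of $\Theta$. Given $U_k$ as well, the next draw has law $P_a$. The one-label information of this conditional prior is therefore $I(U_k;O_{t+1}\mid O_{\le t}=o)$.

Generate $U_{k+1}$ from $a$ by a channel supplied by Definition 4.3 for this conditional prior. The channel is a stochastic matrix constrained by finitely many posterior probabilities, so it can be selected measurably in $o$. Then

$$\mathbb E\langle U_{k+1},\theta\rangle=\mathbb E\langle U_{k+1},a\rangle\ge\mathbb EV(a)-\Phi_L\ge\mathbb E\langle U_k,a\rangle-\Phi_L=\mathbb E\langle U_k,\theta\rangle-\Phi_L .$$

Moreover,

$$I(U_{k+1};\theta\mid O_{\le t})\le I(U_{k+1};a\mid O_{\le t})\le2^{-k-1}L.$$

This proves (12) for $k+1$.

Finally, output a fresh draw from the conditional law of $U_j$ given $O_{\le s_j}$. This is a valid choice rule using at most $2jL$ labels. By Pinsker's inequality, replacing $U_j$ by this draw changes its joint law with $\theta$ by at most $\sqrt{2^{-j}L}$ in total variation. Regret lies in $[0,\Delta]$, so the Bayes regret obeys (5). Appendix A completes the proof. □

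## E PROOFS OF THE SEPARATIONS

### E.1 Weighting estimators

Put $\ell=\lceil\log L\rceil$ and $d_k=\ell^{6k}$ for $k\ge0$. Let $M$ be the largest integer with $d_M\le\sqrt L/4$. Then $M\asymp\log L/\log\log L$, $M\le\ell$, and $\sum_{k=1}^Md_k\le\sqrt L/2$.

Consider the tree whose leaves are tuples $\sigma=(\sigma_1,\dots,\sigma_M)$ with $\sigma_k\in\{-1,1\}^{d_k}$. Give each node $(\sigma_1,\dots,\sigma_{k-1})$ its own *level-$k$ block* of $d_k$ coordinates. Let $\mu$ be uniform on sign vectors indexed by all these coordinates.

For a leaf $\sigma$, let $t_\sigma$ equal $\sigma_k/(2Md_k)$ on the level-$k$ block of its path, and zero off the path. Set $w_\sigma(z)=1+t_\sigma\cdot z\in[1/2,3/2]$. With $b=\int z\,\theta(z)\,d\mu$, all pairwise differences are determined by the numbers $t_\sigma\cdot b$. Bessel's inequality gives $\|b\|_2\le1$.

*The profile is large.* The coordinates of $y=L^{-1}\sum_i\varepsilon_iZ_i$ are independent and symmetric. Their common mean absolute value $\beta$ lies in $[(2L)^{-1/2},L^{-1/2}]$. Let $U$ be the leaf obtained by following the signs of $y$ down the tree, breaking ties with fair coins.

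Given $U=\sigma$, each $\varepsilon_iZ_i$ has density $f(x)=\prod_v(1+\beta\sigma_vx_v)$, where $v$ ranges over the coordinates on the path. It remains independent of $\varepsilon_i$. Hence $h_\sigma(z)=(f(z)-f(-z))/2$ and $|h_\sigma|\le e^{1/2}/2<1$. Thus $U$ is admissible, and Lemma B.1 gives

$$\Psi_L\ge\mathbb E\langle w_U,h_U\rangle=\beta/2\ge(8L)^{-1/2}.\tag{13}$$

*The evaluation error is small.* Split the bank into three parts of size $\lfloor L/3\rfloor$. Let $y^{(q)}=b+\xi^{(q)}$ be the average of $S_iZ_i$ in part $q$. For fixed $v$, the variable $S\,v\cdot Z$ is sub-Gaussian with norm at most $C\|v\|_2$. For $x\ge1$ and a block $B$, each of the following bounds therefore fails with probability at most $2e^{-x}$:

$$|v\cdot\xi^{(q)}|\le C\|v\|_2\sqrt{x/L},\qquad\|\xi_B^{(q)}\|_2\le C\sqrt{(|B|+x)/L}.\tag{14}$$

There are at most $2^{2d_{k-1}}$ level-$k$ blocks. Put $s_k=\sqrt{d_k/L}$ and take $x=2d_{k-1}+3\ell\le5d_k/\ell^5$. Write

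$$y_B^{(1)}\cdot y_B^{(2)}-\|b_B\|_2^2=b_B\cdot\xi_B^{(1)}+y_B^{(1)}\cdot\xi_B^{(2)}.$$

Apply (14), conditioning on the first part for the last term. With probability $1-O(1/L)$, every block $B$, of level $k$, satisfies

$$\max_q\|\xi_B^{(q)}\|_2\le Cs_k,\qquad\big|y_B^{(1)}\cdot y_B^{(2)}-\|b_B\|_2^2\big|\le C\ell^{-5/2}s_k(\|b_B\|_2+s_k).$$

Call $B$ *active* if $y_B^{(1)}\cdot y_B^{(2)}\ge s_k^2/\ell^2$. On this event, for large $L$, inactive blocks have $\|b_B\|_2\le2s_k/\ell$ and active blocks have $\|b_B\|_2\ge s_k/(2\ell)$. Since $\|b\|_2\le1$, at most $L$ blocks are active. Set $\widehat b_B=y_B^{(3)}$ on active blocks and $\widehat b_B=0$ elsewhere.

An active block determines the sign vector $\sigma_k$ used at each of its ancestors. This produces at most $ML$ pairs $(B,\sigma_k)$, all independent of the third part. By (14), with probability $1-O(1/L)$, they all satisfy $|\sigma_k\cdot\xi_B^{(3)}|\le C\sqrt{d_k\ell/L}$.

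Now fix any leaf. The blocks on its path contribute to $|t_\sigma\cdot(\widehat b-b)|$ as follows.

- Each inactive block contributes at most $1/(M\ell\sqrt L)$.
- The deepest active block contributes at most $C/(M\sqrt L)$.
- Each other active block has an active descendant on the path. It contributes at most $C\sqrt{\ell/d_k}/(M\sqrt L)\le C/(M\ell\sqrt L)$.

The total is at most $C/(M\sqrt L)$, simultaneously over leaves. Clipping each estimate to $[-1,1]$ makes the exceptional events cost $O(1/L)$. Hence $\mathrm{Ev}_L\le C/(M\sqrt L)$, which with (13) proves the separation.

Finally, suppose an estimator (3) has worst-case evaluation error $r$. Fix $w_0\in W$ and add $w_0-g_{w_0}$ to every weight. This leaves all estimated differences unchanged. Comparing each $w$ with $w_0$, Jensen's inequality bounds the first term of (1) by $r$. Taking $\theta=0$ bounds the second by $r$. Thus $\Psi_L\le2r$, completing the proof of Proposition 5.1. □

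### E.2 Choice versus evaluation

Put $\delta=1/M$ and $\alpha_1=1/20$. For $j=2,\dots,M$, set $\gamma_j=\delta\alpha_{j-1}/4$, choose an integer $n_j$ with $2e^{-n_j\delta^2/2}\le\delta\gamma_j/4$, and put $\alpha_j=\gamma_j/(2e\,n_j!)$.

Let $\mu$ be uniform on $L$ responses, and let $k_j=\lceil\alpha_jL\rceil$. A selector is specified by sets $T_1,\dots,T_M$ with $|T_j|=k_j$. Its law is the equal mixture of the uniform laws on these sets. We keep $M$ fixed and let $L\to\infty$.

*Evaluation is hard.* Give $\theta$ independent uniform signs, and let $\theta'$ be a posterior resample. A fraction tending to $1/e$ of the responses is unlabeled. Since $1/(4e)>\alpha_1$, with probability tending to one, $\theta-\theta'$ takes each of the values $2$ and $-2$ at least $k_1$ times. Then $\|\theta-\theta'\|_W=4$. By the triangle inequality,

$$\mathrm{Ev}_L\ge\tfrac12\mathbb E\|\theta-\theta'\|_W\ge2-o(1).$$

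*Choice is easy.* Fix any $\theta$, and let $x_j$ be the average of its $k_j$ largest values. Then $V(\theta)=M^{-1}\sum_jx_j$. For $j\ge2$, call a response

- *good* if its value is at least $x_{j-1}-\delta$;
- *eligible* if it receives exactly $n_j$ labels;
- *misleading* if it is eligible and its label average errs by more than $\delta$.

Values are at most one, so at least $\delta k_{j-1}/3\ge\gamma_jL$ responses are good. Each response is eligible with probability tending to $1/(e\,n_j!)$. The expected number of good eligible responses is therefore at least $(2-o(1))k_j$. By Hoeffding's inequality, the expected number of misleading responses is at most $(\delta/2+o(1))k_j$.

Changing one labeled draw changes either count by at most two, so both counts have variance $O(L)$. With probability $1-o(1)$, uniformly in $\theta$, at least $3k_j/2$ responses are good and eligible, and at most $\delta k_j$ are misleading.

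Let $T_j$ consist of the $k_j$ eligible responses with the largest label averages, completed arbitrarily if there are too few. On the event above, at least $k_j$ good eligible responses are not misleading. Every member of $T_j$ then has label average at least $x_{j-1}-2\delta$, and all but a fraction $\delta$ have value at least $x_{j-1}-3\delta$. The average value on $T_j$ is thus at least $x_{j-1}-5\delta$.

Choose $T_1$ arbitrarily. The expected regret is at most

$$\frac1M\Big[2+\sum_{j=2}^M(x_j-x_{j-1}+5\delta)\Big]+o(1)\le\frac9M+o(1).$$

Taking $L$ large proves Proposition 5.2. □
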